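# The Cost of Unknown Bregman–Lipschitz Coefficients in the Self-Adaptive Subgradient Extra-Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the self-adaptive subgradient extra-gradient algorithm can move away from a solution when its first step size is $\kappa$ times too large. The space is reflexive, the kernel $f$ is a finite super coercive Legendre function, and the bifunction is pseudomonotone and of Bregman–Lipschitz type on the whole space. Weak continuity is not imposed. Let $\Gamma_f(\kappa)$ be the worst-case growth factor of the Bregman distance to a solution. If $D_f$ is not symmetric up to a constant factor, then $\Gamma_f(\kappa)=\infty$ for every $\kappa>1$. Otherwise, $\log\Gamma_f(\kappa)$ has the exact order $\log^2\kappa$. For the quadratic kernel of a Hilbert space we find the leading constant, which changes its form when the parameter $\mu$ of the step size rule passes $1/2$. For the kernel $\frac1p\|\cdot\|^p$ on $L^p$, we find it when $\mu$ is sufficiently close to $1$. For this kernel we also prove superpolynomial growth for every rule that uses only the current iteration and retains the usual lower bound on the step sizes.

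**Keywords:** equilibrium problem; Bregman–Lipschitz-type continuity; subgradient extra-gradient method; self-adaptive step size; worst-case analysis

**MSC:** 47H05; 47J25; 65K15

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real reflexive Banach space $X$ and a bifunction $g$. The equilibrium problem [1] is

$$\text{Find } u\in C \text{ such that } g(u,y)\ge 0,\quad \forall y\in C,$$

and $EP(g)$ stands for its set of solutions. Methods descending from the extra-gradient method [2] and its subgradient variant [3] can be analyzed under the Bregman–Lipschitz-type condition [4]

$$g(x,z)-g(x,y)-g(y,z)\le c\,\big(D_f(y,x)+D_f(z,y)\big). \tag{1}$$

Here $c$ is the larger of the two Bregman–Lipschitz coefficients. For operators, (1) is also called relative Lipschitzness [5].

Since $c$ is rarely known, Yang and Liu [6,7] used rules that reduce the step size as the iteration proceeds and never repeat a step. Lotfikar, Eskandani, Kim and Rassias [8] carried such a rule over to Bregman distances and combined it with a fixed-point problem. Their algorithm is designed to run without knowledge of $c$, but its initialization requires $\lambda_0c<1$. Under that requirement, $D_f(u,x_n)\le D_f(u,x_0)$ for every solution $u$.

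This raises a question: *what does it cost to start with $\lambda_0c=\kappa>1$?* The analyses of these rules that we know discard finitely many iterations and do not estimate what happens during them. Related work concerns other step sizes. Yang, Li, Fatkhullin and He [9] showed that gradient descent with untuned decreasing steps suffers a loss exponential in the smoothness constant, and that methods such as AdaGrad avoid it. Other adaptive methods for variational inequalities are studied in [10–12].

We answer the question in terms of the worst-case ratio $\Gamma_f(\kappa)$ of $D_f(u,x_n)$ to $D_f(u,x_0)$, taken over the problems of Definition 1 below. For $\kappa>1$, this ratio is finite exactly when $D_f(x,y)/D_f(y,x)$ is bounded, and it is never bounded by a polynomial in $\kappa$. For $f=\frac12\|\cdot\|^2$ on a Hilbert space,

$$\lim_{\kappa\to\infty}\frac{\log\Gamma_f(\kappa)}{\log^2\kappa}=\gamma(\mu):=\max\Big\{\frac1{\log(1/\mu)},\ \frac2{\log(2/\mu)}\Big\}. \tag{2}$$

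Section 2 collects the facts about Bregman distances that we need. Section 3 proves these statements and a lower bound for a whole class of step size rules. Section 4 shows that the excursion can last for superpolynomially many iterations and gives two remedies. Section 5 contains two examples.

## 2. Materials and Methods

Throughout, $X\ne\{0\}$ and $f:X\to\mathbb R$ is a continuous, super coercive Legendre function. Then $f^*$ is finite, both $f$ and $f^*$ are strictly convex, and $\nabla f:X\to X^*$ is a bijection with inverse $\nabla f^*$ (see [13]). We write

$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle,\qquad D_*=D_{f^*}.$$

We use the duality formula $D(x,y)=D_*(\nabla f(y),\nabla f(x))$ and the three-point identity

$$\langle x-y,\nabla f(z)-\nabla f(y)\rangle=D(x,y)+D(y,z)-D(x,z). \tag{3}$$

**Definition 1.** *A problem with coefficient $c>0$ consists of a nonempty closed convex set $C\subset X$, a bifunction $g:X\times X\to\mathbb R$ and a mapping $S:X\to X$ with fixed-point set $F(S)$, such that:*

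- *A1. $g(x,x)=0$ and $g(x,\cdot)$ is convex and continuous, for every $x\in X$.*
- *A2. If $x,y\in C$ and $g(x,y)\ge0$, then $g(y,x)\le0$.*
- *A3. Inequality (1) holds for all $x,y,z\in X$.*
- *A4. $\Omega:=F(S)\cap EP(g)\neq\emptyset$, and $D(u,Sx)\le D(u,x)$ for all $u\in F(S)$ and $x\in X$.*

**Remark 1.** In [8], condition (1) is stated on $C$. It is applied there to iterates that may lie outside $C$, so we assume it on $X$. The joint weak continuity of $g$ and the condition on asymptotic fixed points serve in [8] to identify limits, and we omit them. Our upper bounds remain valid if they are added. Our lower bounds use $S=I$ and monotone $g$, and satisfy both extra conditions when $\dim X<\infty$; see also Remark 2.

An *operator problem* is a problem with $C=X$, $S=I$ and $g(x,y)=\langle y-x,Ax\rangle$, where $A:X\to X^*$ is monotone. The left side of (1) is then $\langle z-y,Ax-Ay\rangle$. The next fact is Lemma 2 of [5].

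**Lemma 1.** *If $\psi$ is Gâteaux differentiable and both $\psi$ and $cf-\psi$ are convex, then $A=\nabla\psi$ satisfies (1).*

**Proof of Lemma 1.** By (3) for $\psi$, the left side of (1) equals $D_\psi(z,y)+D_\psi(y,x)-D_\psi(z,x)$, and $0\le D_\psi\le cD$. $\square$

Two quantities describe the geometry of $f$:

$$K=\sup_{x\ne y}\frac{D(x,y)}{D(y,x)},\qquad M(s)=\sup_{\xi,\theta\in X^*,\ \theta\ne0}\frac{D_*(\xi+s\theta,\xi)}{D_*(\xi+\theta,\xi)}\quad(s\ge1).$$

The number $1/K$ is the symmetry coefficient of [14]. The connection between $K<\infty$, doubling and quasi-triangle inequalities is known from the theory of the Monge–Ampère equation [15]. The exponent $q$ below is an index of Matuszewska–Orlicz type. We prove the versions that we need.

**Lemma 2.** *The function $M$ is nondecreasing and submultiplicative, and $M(s)\ge s$.*

*(i) If $K=\infty$, then $M(s)=\infty$ for all $s>1$.*

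*(ii) If $K<\infty$, then $M(s)\le s^{1+K}$ and $D(y+sv,y)\le s^{1+K}D(y+v,y)$ for $s\ge1$. Moreover,*
$$q:=\lim_{s\to\infty}\frac{\log M(s)}{\log s}$$
*exists, lies in $[1,1+K]$, and satisfies $M(s)\ge s^q$.*

**Proof of Lemma 2.** The function $h(s)=D_*(\xi+s\theta,\xi)$ is convex and nonnegative, and $h(0)=0$. Hence $M$ is nondecreasing and $M(s)\ge s$. Submultiplicativity follows from the definition. Also,
$$sh'(s)=h(s)+D_*(\xi,\xi+s\theta),$$
so the supremum of $h'(1)/h(1)$ over $\xi$ and $\theta$ is $1+K$. Now (i) follows from $h(s)\ge h(1)+(s-1)h'(1)$.

If $K<\infty$, then $sh'(s)\le(1+K)h(s)$, and integration gives $M(s)\le s^{1+K}$. The same argument applies to $f$. Fekete's lemma for the subadditive function $t\mapsto\log M(e^t)$ gives the remaining statements. $\square$

**Lemma 3.** *Let $K<\infty$ and $x,y,z,v\in X$.*

*(i) If $s\ge1$ and $\tau=s/M(s)\in(0,1]$, then $M(s)\,D(y+\tau v,y)\le D(y+v,y)$.*

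*(ii) If $\delta>0$ and $B_\delta=1+\delta K(1+1/\delta)^{1+K}$, then*
$$D(x,z)\le(1+\delta)D(y,z)+B_\delta D(x,y).$$

**Proof of Lemma 3.** The conjugate of $\Phi(v)=D(y+v,y)$ is $\Phi^*(\theta)=D_*(\nabla f(y)+\theta,\nabla f(y))$. Therefore
$$M(s)\Phi(\tau v)=\sup_\theta\{\langle v,s\theta\rangle-M(s)\Phi^*(\theta)\}\le\sup_\theta\{\langle v,s\theta\rangle-\Phi^*(s\theta)\}=\Phi(v),$$
which is (i).

For (ii), put $w=y+(y-x)/\delta$. The Fenchel–Young inequality for $\Phi$ gives
$$\langle y-x,\nabla f(z)-\nabla f(y)\rangle\le\delta D(w,y)+\delta D(y,z).$$
Since $y$ lies between $x$ and $w$, identity (3) gives $D(w,y)\le D(w,x)$. By Lemma 2,
$$D(w,x)\le(1+1/\delta)^{1+K}D(y,x)\le K(1+1/\delta)^{1+K}D(x,y).$$
Substituting these estimates into (3) proves (ii). $\square$

All lower bounds will use the following computation.

**Lemma 4.** *Let $d>0$, $\varepsilon\in(0,1]$, $j\in\{1,2\}$ and $\kappa\ge\Lambda:=2+1/\varepsilon$. Suppose that $\lambda_0=\kappa$, $s_0=1$ and*
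$$\lambda_{n+1}\ge e^{-d}\lambda_n,\qquad s_{n+1}\ge\varepsilon\lambda_n^{\,j}s_n .$$
*Put $b_n=(\lambda_n-1)s_n$ and $N=\lfloor d^{-1}\log(\kappa/\Lambda)\rfloor$. Then $\lambda_n\ge\Lambda$ for $n\le N$. For $n<N$, we have $s_{n+1}>s_n$ and $b_{n+1}-b_n\ge s_{n+1}$. Finally, with $B$ depending only on $d$ and $\varepsilon$,*
$$\log s_N\ge\frac{j}{2d}\log^2\kappa-B\log\kappa .$$

**Proof of Lemma 4.** For $n\le N$, we have $\lambda_n\ge\kappa e^{-nd}\ge\Lambda$. For $n<N$, it follows that $s_{n+1}\ge\varepsilon\lambda_ns_n>s_n$. Thus $b_n\le s_{n+1}/\varepsilon$, while $b_{n+1}\ge(1+1/\varepsilon)s_{n+1}$. With $\ell=\log\kappa>1$,
$$\log s_N\ge N\log\varepsilon+j\sum_{n<N}(\ell-nd)\ge N\log\varepsilon+\frac{j}{2d}\big(\ell^2-(\ell-Nd)^2\big).$$
It remains to note that $N\le\ell/d$ and $0\le\ell-Nd\le d+\log\Lambda$. $\square$

## 3. Main Results

Fix $\mu,\beta\in(0,1)$ and sequences $\alpha_n\in(0,1)$ and $\beta_n\in[\beta,1)$. This includes all choices permitted in [8]. The following is the algorithm of [8] with an arbitrary first step size.

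**Algorithm 1** (subgradient extra-gradient algorithm). Choose $x_0\in X$ and $\lambda_0>0$.

**Step 1.** Compute $y_n=\operatorname{argmin}\{\lambda_ng(x_n,y)+D(y,x_n):y\in C\}$.

**Step 2.** Take $w_n\in\partial_2g(x_n,y_n)$ such that $\nu_n:=\nabla f(x_n)-\lambda_nw_n-\nabla f(y_n)$ lies in the normal cone $N_C(y_n)$. Put $T_n=\{v\in X:\langle v-y_n,\nu_n\rangle\le0\}$ and compute
$$z_n=\operatorname{argmin}\{\lambda_ng(y_n,y)+D(y,x_n):y\in T_n\}.$$

**Step 3.** Compute
$$t_n=\nabla f^*\big(\alpha_n\nabla f(x_0)+(1-\alpha_n)\nabla f(z_n)\big),$$
$$x_{n+1}=\nabla f^*\big(\beta_n\nabla f(z_n)+(1-\beta_n)\nabla f(St_n)\big).$$
With the convention $0/0=0$, set
$$r_n=\lambda_n\,\frac{g(x_n,z_n)-g(x_n,y_n)-g(y_n,z_n)}{D(y_n,x_n)+D(z_n,y_n)},\qquad \lambda_{n+1}=\frac{\mu\lambda_n}{\max\{\mu,r_n\}}. \tag{4}$$

The minimizers exist by super coercivity, $w_n$ exists by the subdifferential sum rule, and $C\subset T_n$. Formula (4) is the step size rule of [8], written in terms of $r_n$. By (1), $r_n\le\lambda_nc$, and so

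$$\lambda_{n+1}\ge\min\{\lambda_n,\mu/c\}. \tag{5}$$

**Definition 2.** *The overshoot $\Gamma_f(\kappa)$ is the supremum of $D(u,x_n)/D(u,x_0)$ over all $c>0$, all problems with coefficient $c$, all $u\in\Omega$, all runs of Algorithm 1 with $x_0\ne u$ and $\lambda_0c\le\kappa$, and all $n\ge0$.*

The first lemma is the standard estimate (cf. [8], Lemma 15).

**Lemma 5.** *For $u\in\Omega$,*
$$D(u,z_n)\le D(u,x_n)+(r_n-1)\big(D(y_n,x_n)+D(z_n,y_n)\big), \tag{6}$$
$$D(u,x_{n+1})\le\max\{D(u,x_0),D(u,z_n)\}. \tag{7}$$

**Proof of Lemma 5.** We drop the index $n$. The choice of $w$, the definition of $T$ and the optimality of $z$ give, for every $v\in T$,
$$\lambda\big(g(x,v)-g(x,y)\big)\ge\langle v-y,\nabla f(x)-\nabla f(y)\rangle, \tag{8}$$
$$\lambda\big(g(y,v)-g(y,z)\big)\ge\langle v-z,\nabla f(x)-\nabla f(z)\rangle. \tag{9}$$
Add (8) with $v=z$ to (9) with $v=u$. Since $g(y,u)\le0$ by A2, identity (3) yields (6). Inequality (7) follows from A4 and the convexity of $\xi\mapsto D(u,\nabla f^*(\xi))=D_*(\xi,\nabla f(u))$. $\square$

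When $r_n>1$, the right side of (6) is not yet controlled by $D(u,x_n)$. The next lemma supplies this control. It also shows that the largest growth requires a larger reduction of the step size.

**Lemma 6.** *Let $K<\infty$ and $1<\rho<1+1/K$. There is $B\ge1$, depending only on $K$ and $\rho$, such that for $u\in\Omega$,*
$$D(u,z_n)\le\begin{cases}B\,M(\lambda_nc)\,D(u,x_n),&1<r_n\le\rho,\\ B\,M(\lambda_nc)^2\,D(u,x_n),&r_n>\rho.\end{cases}$$

**Proof of Lemma 6.** Drop the index and put $k=\lambda c\ge r>1$.

We first estimate $y$. Let $\tau\in(0,1]$ and $v=u+\tau(y-u)\in C$. Convexity of $g(x,\cdot)$, inequality (1) for $(x,v,u)$ and $g(v,u)\le0$ give
$$\tau\big(g(x,u)-g(x,y)\big)\le g(x,u)-g(x,v)\le c\big(D(v,x)+D(u,v)\big).$$
Apply (8) at the point $u$, then (3), and then Lemma 3(ii) with $\delta=1$. We obtain
$$D(u,y)+D(y,x)\le D(u,x)+\frac k\tau\Big(2D(u,x)+(B_1+K)D(v,u)\Big).$$
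Put $H=2K(B_1+K)$ and choose $\tau=Hk/M(Hk)$. By Lemma 3(i),
$$\frac k\tau(B_1+K)D(v,u)=\frac{M(Hk)}{2K}D(v,u)\le\frac{D(y,u)}{2K}\le\frac12D(u,y).$$
Since $M(Hk)\le H^{1+K}M(k)$, there is a constant $B'$, depending only on $K$, such that
$$D(u,y)+D(y,x)\le B'M(k)\,D(u,x). \tag{10}$$

Next we estimate $z$. Now let $\tau=k/M(k)$ and $v=y+\tau(z-y)\in T$. Convexity of $g(y,\cdot)$, inequality (1) for $(x,y,v)$ and (8) give
$$\tau\lambda g(y,z)\ge\lambda g(y,v)\ge\tau\langle z-y,\nabla f(x)-\nabla f(y)\rangle-k\big(D(y,x)+D(v,y)\big).$$
On the other hand, (9) at the point $y$ gives $\lambda g(y,z)\le\langle z-y,\nabla f(x)-\nabla f(z)\rangle$. Hence
$$D(y,z)+D(z,y)=\langle z-y,\nabla f(z)-\nabla f(y)\rangle\le M(k)\big(D(y,x)+D(v,y)\big).$$
By Lemma 3(i), $M(k)D(v,y)\le D(z,y)$. Therefore
$$D(y,z)\le M(k)\,D(y,x). \tag{11}$$

Lemma 3(ii) gives $D(u,z)\le2D(y,z)+B_1D(u,y)$. Together with (10) and (11), this proves the second case.

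Suppose that $r\le\rho$, and choose $\delta>0$ with $(\rho-1)K(1+\delta)<1$. By Lemma 3(ii),
$$D(z,y)\le KD(y,z)\le K(1+\delta)D(u,z)+K^2B_\delta D(u,y).$$
Inserting this into (6), we get
$$\big(1-(\rho-1)K(1+\delta)\big)D(u,z)\le D(u,x)+(\rho-1)\big(D(y,x)+K^2B_\delta D(u,y)\big).$$
Now (10) proves the first case. $\square$

For an operator problem, $T_n=X$ and the iteration reads
$$\begin{aligned}\nabla f(y_n)&=\nabla f(x_n)-\lambda_nAx_n,\\ \nabla f(z_n)&=\nabla f(x_n)-\lambda_nAy_n,\\ \nabla f(x_{n+1})&=(1-\sigma_n)\nabla f(z_n)+\sigma_n\nabla f(x_0),\end{aligned} \tag{12}$$
where $\sigma_n=\alpha_n(1-\beta_n)$. Note that $1-\sigma_n\ge\max\{\beta,1-\alpha_n\}$. Moreover,
$$r_n=\frac{D(y_n,z_n)+D(z_n,y_n)}{D(y_n,x_n)+D(z_n,y_n)}. \tag{13}$$

**Theorem 1.** *We have $\Gamma_f(\kappa)=1$ for $0<\kappa\le1$. For larger $\kappa$, the following alternative holds.*

*(i) If $K=\infty$, then $\Gamma_f(\kappa)=\infty$ for every $\kappa>1$.*

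*(ii) If $K<\infty$, then $\Gamma_f(\kappa)<\infty$ for every $\kappa$, and*
$$\liminf_{\kappa\to\infty}\frac{\log\Gamma_f(\kappa)}{\log^2\kappa}\ge\frac{q}{\log\big((1+K)/\mu\big)}, \tag{14}$$
$$\limsup_{\kappa\to\infty}\frac{\log\Gamma_f(\kappa)}{\log^2\kappa}\le\max\Big\{\frac{q}{2\log(1/\mu)},\ \frac{q}{\log\big((1+1/K)/\mu\big)}\Big\}. \tag{15}$$

**Proof of Theorem 1.** If $\kappa\le1$, then $r_n\le1$ for all $n$, and Lemma 5 gives $\Gamma_f(\kappa)=1$. From now on, $\kappa>1$.

*Lower bounds.* Fix $\xi,\theta\in X^*$ with $\theta\ne0$. By Lemma 1, $A=\nabla f-\xi$ defines an operator problem with coefficient $1$. Its only solution is $u=\nabla f^*(\xi)$. Start from $x_0=\nabla f^*(\xi+\theta)$ with $\lambda_0=\kappa$. By (12), $\nabla f(x_n)=\xi+s_n\theta$, where $s_0=1$ and
$$s_{n+1}=(1-\sigma_n)(1-\lambda_n+\lambda_n^2)s_n+\sigma_n\ge\tfrac34\beta\lambda_n^2s_n .$$
Also $D(u,x_n)=D_*(\xi+s_n\theta,\xi)$. The number $s_1=1+(1-\sigma_0)(\kappa^2-\kappa)$ exceeds $1$ and does not depend on $\xi$ or $\theta$. Hence $\Gamma_f(\kappa)\ge M(s_1)$, and (i) follows from Lemma 2.

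If $K<\infty$, then (13) gives $r_n\le1+K$. Lemma 4 applies with $j=2$ and $d=\log((1+K)/\mu)$. For large $\kappa$, it yields
$$s_N\ge s(\kappa):=\exp\big(d^{-1}\log^2\kappa-B\log\kappa\big)\ge1,$$
uniformly in $\xi$ and $\theta$. Thus $\Gamma_f(\kappa)\ge M(s(\kappa))\ge s(\kappa)^q$, which proves (14).

*Upper bound.* Fix $q'>q$ and $\rho\in(1,1+1/K)$. Then $\log M(s)-q'\log s$ is bounded above on $[1,\infty)$. For an arbitrary run, put
$$\ell_n=\log(\lambda_nc),\qquad m_n=\max_{i\le n}D(u,x_i).$$
Call $n$ *bad* if $r_n>1$. If $n$ is not bad, then $m_{n+1}=m_n$ by Lemma 5. If $n$ is bad, then $\ell_n>0$ and $\ell_{n+1}=\ell_n-\log(r_n/\mu)$. Since $\{\ell_n\}$ is nonincreasing, the number of bad indices is at most
$$\big\lceil\log\kappa/\log(1/\mu)\big\rceil. \tag{16}$$

For a bad $n$, let $(j_n,d_n)=(1,\log(1/\mu))$ if $r_n\le\rho$, and $(j_n,d_n)=(2,\log(\rho/\mu))$ otherwise. Then $\ell_{n+1}\le\ell_n-d_n$. Hence the intervals $I_n=(\ell_n-d_n,\ell_n)$ are disjoint subsets of $(-\infty,\log\kappa]$. The mean of $t$ over $I_n$ is $\ell_n-d_n/2$, so Lemma 6 and (7) give
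$$\log\frac{m_{n+1}}{m_n}\le q'j_n\ell_n+O(1)\le\frac{q'j_n}{d_n}\int_{I_n}\max\{t,0\}\,dt+O(1).$$
The implied constants depend only on $f,\mu,\rho$ and $q'$. Summing over the bad indices and using (16), we obtain
$$\log\Gamma_f(\kappa)\le\frac{q'}2\max\Big\{\frac1{\log(1/\mu)},\frac2{\log(\rho/\mu)}\Big\}\log^2\kappa+O(1+\log\kappa).$$
This proves finiteness. Letting $q'\downarrow q$ and $\rho\uparrow1+1/K$ gives (15). $\square$

One may hope that a better formula than (4) removes the overshoot. Consider operator problems. A *one-step rule* is any prescription that computes $\lambda_{n+1}$ from $n,\lambda_n,x_n,Ax_n$ and $Ay_n$. We call it *$\mu$-safe* if (5) holds for all $x_n$ and $\lambda_n$, whenever the data come from an operator problem with coefficient $c$.

Rule (4) is of this kind. For the quadratic kernel of a Hilbert space, so is the rule
$$\lambda_{n+1}=\min\{\lambda_n,\ \mu\|x_n-y_n\|/\|Ax_n-Ay_n\|\}$$
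of [6]. The definition also allows step sizes to increase.

**Theorem 2.** *Let $X=L^p$ over a measure space, $1<p<\infty$, and $f=\frac1p\|\cdot\|_p^p$. Then $K=K_p$ is finite and depends only on $p$, and $q=\max\{2,p'\}$, where $p'=p/(p-1)$. If (4) is replaced by any $\mu$-safe one-step rule, the resulting overshoot $\widetilde\Gamma_f$ on operator problems satisfies*
$$\liminf_{\kappa\to\infty}\frac{\log\widetilde\Gamma_f(\kappa)}{\log^2\kappa}\ge\frac{q}{2\log(1/\mu)}.$$

**Proof of Theorem 2.** Let $\varphi(t)=|t|^p/p$, and fix a set $\Sigma$ of finite positive measure. The distances $D$ and $D_*$ are integrals of $D_\varphi$ and $D_{\varphi^*}$. By integrating scalar inequalities, and by testing on multiples of $1_\Sigma$, we see that $f$ and $\varphi$ have the same $K$ and the same $M$.

For real $\xi$ and $\theta\ne0$, consider
$$\frac{D_{\varphi^*}(\xi+\theta,\xi)}{\theta^2(|\xi|+|\theta|)^{p'-2}}.$$
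This quotient is positive, continuous and homogeneous of degree zero. On the set $|\xi|+|\theta|=1$, it tends to $(p'-1)/2$ as $\theta\to0$. Hence it lies between two positive constants. Since $|\xi|+|\theta|$ and $|\xi+\theta|+|\theta|$ differ by a factor of at most $2$, we get $K<\infty$. The same estimate shows that $M(s)$ is comparable to $s^{\max\{2,p'\}}$.

Fix $\delta\in(0,1)$ and real numbers $\xi$ and $\theta\ne0$. We first construct a sequence with $\nabla f(x_n)=(\xi+s_n\theta)1_\Sigma$, using a different operator at each iteration. Let $s_0=1$ and $\lambda_0=\kappa$. Perform iteration $n$ with
$$A_nx=s_n\theta1_\Sigma+\frac{1+\delta}{\lambda_n}\big(\nabla f(x)-\nabla f(x_n)\big).$$
This operator has a zero, and its coefficient is $(1+\delta)/\lambda_n$ by Lemma 1. Safety therefore gives
$$\lambda_{n+1}\ge\frac{\mu}{1+\delta}\lambda_n .$$
With $b_n=(\lambda_n-1)s_n$, formulas (12) give
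$$A_nx_n=s_n\theta1_\Sigma,\qquad \nabla f(y_n)=(\xi-b_n\theta)1_\Sigma,\qquad A_ny_n=-\delta s_n\theta1_\Sigma, \tag{17}$$
$$s_{n+1}=(1-\sigma_n)(1+\delta\lambda_n)s_n+\sigma_n\ge\beta\delta\lambda_ns_n .$$
For large $\kappa$, apply Lemma 4 with $j=1$, $\varepsilon=\beta\delta$ and $d=\log((1+\delta)/\mu)$.

We now realize iterations $0,\dots,N$ with a single operator. Define $a:\mathbb R\to\mathbb R$ by
$$a(s)=s\quad(s\ge0),\qquad a(-b_n)=-\delta s_n\quad(0\le n\le N).$$
Extend $a$ affinely between the nodes $0>-b_0>\dots>-b_N$, and with slope $1$ to the left of $-b_N$. Its slopes between the nodes are $\delta/b_0$ and $\delta(s_{n+1}-s_n)/(b_{n+1}-b_n)$. By Lemma 4, they lie in $(0,1]$. Consequently, both
$$P(t)=\theta\,a\Big(\frac{\varphi'(t)-\xi}{\theta}\Big)$$
and $\varphi'-P$ are nondecreasing, and $|P|\le|\varphi'-\xi|$.

Put $Ax=P\circ x$ on $\Sigma$ and $Ax=\varphi'\circ x$ elsewhere. Applying Lemma 1 on $\mathbb R$ and integrating, we see that $A$ defines an operator problem with coefficient $1$. Its only solution is $u=\nabla f^*(\xi1_\Sigma)$. By (17), $A$ agrees with $A_n$ at $x_n$ and $y_n$ for $n\le N$. The rule uses no other values of the operator, so by induction the run for $A$ is the one constructed above.

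The bound of Lemma 4 is uniform in $\xi$ and $\theta$. As in Theorem 1, we conclude that
$$\log\widetilde\Gamma_f(\kappa)\ge\frac q{2d}\log^2\kappa-qB\log\kappa$$
for large $\kappa$. Letting $\delta\downarrow0$ finishes the proof. $\square$

**Corollary 1.** *The following holds for Algorithm 1 with rule (4).*

*(i) If $X=L^p$, $1<p<\infty$, $f=\frac1p\|\cdot\|_p^p$ and $\mu\ge K_p/(1+K_p)$, then*
$$\lim_{\kappa\to\infty}\frac{\log\Gamma_f(\kappa)}{\log^2\kappa}=\frac{\max\{2,p'\}}{2\log(1/\mu)}.$$

*(ii) If $X$ is a Hilbert space and $f=\frac12\|\cdot\|^2$, then (2) holds for every $\mu\in(0,1)$.*

**Proof of Corollary 1.** The maximum in (15) is attained by its first term exactly when $\mu\ge K/(1+K)$. Thus (i) follows from Theorem 2. A Hilbert space is an $L^2$ space, with $K=1$ and $q=2$, so (i) gives (2) for $\mu\ge1/2$. For $\mu\le1/2$, the bounds (14) and (15) coincide. $\square$

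**Remark 2.** In the Hilbert case, both lower bounds are realized on a line. One may take $Ax=a(\langle x,e\rangle)e$ with $\|e\|=1$, where $a$ is the identity if $\mu\le1/2$ and is the function constructed above if $\mu>1/2$. These are smooth convex minimization problems with jointly weakly continuous bifunctions. Hence (2) is unchanged if the conditions omitted in Remark 1 are imposed.

## 4. Application

We first show that a large overshoot can also cost many iterations. The reason is that it can carry the iterates far along the solution set, and only the anchor $x_0$ pulls them back.

**Theorem 3.** *Let $X=\mathbb R^2$ with the Euclidean norm, $f=\frac12\|\cdot\|^2$ and $0<\gamma'<\gamma(\mu)$. For every sufficiently large $\kappa$, there are a convex function $\Psi$ with $3$-Lipschitz gradient and an index $N=O(\log\kappa)$ with the following property. Algorithm 1 for the operator problem $A=\nabla\Psi$, with $\lambda_0=\kappa/3$ and $x_0=(1,0)$, satisfies*
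$$\|x_n-x^*\|\ge\exp\Big(\frac{\gamma'}2\log^2\kappa\Big)\prod_{i<n}(1-\alpha_i)\qquad\text{for all }n>N.$$
*Here $x^*$ is the projection of $x_0$ onto $\Omega$, and $\|x_0-x^*\|=1$.*

**Proof of Theorem 3.** Take the scalar run of Remark 2 with $\xi=0$, $\theta=1$ and first step size $\kappa/3$. If $\mu>1/2$, choose $\delta$ sufficiently small in terms of $\gamma'$. This run evaluates $a$ at the points $s_n>0$ and $-b_n$. For large $\kappa$, Lemma 4 gives $1\le N=O(\log\kappa)$ such that $\lambda_N\ge1$, $0<b_0<\dots<b_N$ and
$$b_N-b_{N-1}\ge s_N\ge\exp\Big(\frac{\gamma'}2\log^2\kappa\Big).$$

Let $\psi(s)=\int_0^sa$ and
$$\Psi(s,t)=\psi(s)+\tfrac12\max\{t-s-b_{N-1},0\}^2 .$$
This function is convex with $3$-Lipschitz gradient. Its set of minimizers is $\Omega=\{0\}\times(-\infty,b_{N-1}]$, so $x^*=0$.

The gradient of the second term vanishes at $(s_n,0)$ for $n\le N$ and at $(-b_n,0)$ for $n<N$. The planar run therefore agrees with the scalar one up to $y_N=(-b_N,0)$. Let $h_n$ be minus the second coordinate of $x_n$. By (12),
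$$h_{n+1}=(1-\sigma_n)\big(h_n+\lambda_n\partial_t\Psi(y_n)\big),\qquad h_0=0.$$
We have $\partial_t\Psi\ge0$ everywhere, $\partial_t\Psi(y_N)=b_N-b_{N-1}$ and $1-\sigma_n\ge1-\alpha_n$. Hence $h_n\ge s_N\prod_{i<n}(1-\alpha_i)$ for $n>N$. $\square$

For $\alpha_n=1/(n+2)$, the product equals $1/(n+1)$. The error then stays above its initial value for a number of iterations that is superpolynomial in $\kappa$.

Theorem 2 concerns methods that accept every step and use only the current iteration. Dropping either feature helps. Part (i) below is a form of classical backtracking [16]. Part (ii) estimates the operator at a new point before stepping from it, as in [10], and needs no additional evaluation of $A$.

**Proposition 1.** *Consider a problem with coefficient $c$. Let $u\in\Omega$ and $\lambda_0c=\kappa>1$.*

*(i) Whenever $r_n>1$, replace $z_n$ by $x_n$ in the formulas for $t_n$ and $x_{n+1}$, leaving (4) unchanged. Then $D(u,x_n)\le D(u,x_0)$ for all $n$, even if $K=\infty$. The number of replacements is at most (16).*

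*(ii) Let $X$ be a Hilbert space, $f=\frac12\|\cdot\|^2$ and $g(x,y)=\langle y-x,Ax\rangle$, where $A$ is $c$-Lipschitz. Replace (4) by*
$$\lambda_{n+1}=\min\Big\{\lambda_n,\ \frac{\mu\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \frac{\|x_{n+1}-x_0\|}{\|Ax_{n+1}-Ax_0\|}\Big\},$$
*omitting quotients with zero denominator. Then, with $E=\max\{1,\log9/\log(1/\mu)\}$,*
$$\|x_n-u\|\le\kappa\,(\kappa/\mu)^E\,\|x_0-u\|\qquad\text{for all }n.$$

**Proof of Proposition 1.** Part (i) follows from Lemma 5 and the argument for (16).

For (ii), let $m_n=\max\{\kappa\|x_0-u\|,\max_{i\le n}\|x_i-u\|\}$. Let $k_n=\lambda_n\|Ax_n-Ay_n\|/\|x_n-y_n\|$, with $k_n=0$ if $x_n=y_n$. By the Cauchy–Schwarz inequality, $r_n\le k_n$. Hence $m_{n+1}=m_n$ when $k_n\le1$, by Lemma 5.

Suppose that $k_n>1$. The points $y_n$ and $u$ are the projections onto $C$ of $x_n-\lambda_nAx_n$ and $u-\lambda_nAu$. Therefore
$$\|y_n-u\|\le\|x_n-u\|+\lambda_n\|Ax_n-Ax_0\|+\lambda_n\|Ax_0-Au\|\le4m_n .$$
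The points $y_n$ and $z_n$ are the projections onto $T_n$ of $x_n-\lambda_nAx_n$ and $x_n-\lambda_nAy_n$. Thus $\|z_n-y_n\|\le k_n\|x_n-y_n\|\le5k_nm_n$. By (7),
$$\frac{m_{n+1}}{m_n}\le9k_n\le\Big(\frac{k_n}\mu\Big)^E\le\Big(\frac{\lambda_n}{\lambda_{n+1}}\Big)^E .$$
The step sizes are nonincreasing and at least $\mu/c$. Multiplying these inequalities proves the claim. $\square$

## 5. Numerical Experiment

Both examples are on $X=C=\mathbb R$ with $S=I$. The bounds follow from (12) and (13) and can be checked by hand.

**Example 1.** Let $f(x)=x^2/2$ and $Ax=x$, so that $c=1$ and $\Omega=\{0\}$. Take $\mu=0.9$, $\beta_n=1/2$, $\alpha_n=1/(n+2)$, $x_0=1$ and $\lambda_0=100$. Then $r_n=2\lambda_n^2/(1+\lambda_n^2)$, and $\lambda_{n+1}=0.45(\lambda_n+1/\lambda_n)$ as long as $\lambda_n\ge1$.

| $n$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Lower bound for $\lambda_n$ | 100 | 45 | 20 | 9 | 4 |
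| Lower bound for $z_n/x_n=1-\lambda_n+\lambda_n^2$ | 9901 | 1981 | 381 | 73 | 13 |

The product of the last row exceeds $7\cdot10^{12}$. Since $x_{n+1}\ge(1-\alpha_n)z_n$, we get $x_5>10^{12}$. The modification in Proposition 1(i) discards the first seven steps and keeps $|x_n|\le1$ throughout.

**Example 2.** Let $f(x)=x\operatorname{arsinh}x-\sqrt{1+x^2}$, so that $f^*=\cosh$. This kernel satisfies the assumptions of [8]. Since $(\cosh2\theta-1)/(\cosh\theta-1)$ is unbounded, Lemma 2 gives $K=\infty$.

Take $A=f'$, $x_0=\sinh1$ and $\lambda_0=\kappa$. As in Theorem 1, $x_n=\sinh s_n$ with $s_n>0$. Put $\eta=(1-\lambda_n)s_n$ and $\zeta=(1-\lambda_n+\lambda_n^2)s_n$. Then $\eta<\zeta$ and $\eta+\zeta>0$, so
$$D(y_n,z_n)=\int_\eta^\zeta(\zeta-t)\cosh t\,dt\le\int_\eta^\zeta(t-\eta)\cosh t\,dt=D(z_n,y_n).$$
By (13), $r_n\le2$. Lemma 4 now gives
$$\log\log\sup_nx_n\ge\frac{\log^2\kappa}{\log(2/\mu)}-O(\log\kappa).$$
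Thus a fixed problem with a fixed starting point can produce an excursion that is doubly exponential in $\log^2\kappa$.

## 6. Conclusions

The restriction on the first step size in [8] has a substantial effect on the behavior of the algorithm. Over the problems of Definition 1, the overshoot for $\lambda_0c=\kappa>1$ is infinite unless the Bregman distance is symmetric up to a constant. In that case it is $\exp(\Theta(\log^2\kappa))$ as $\kappa\to\infty$. Discarding the steps with $r_n>1$ removes the overshoot at the cost of $O(\log\kappa)$ iterations.

We obtained the exact leading constant for the quadratic kernel of a Hilbert space, and for the kernel $\frac1p\|\cdot\|_p^p$ when $\mu\ge K_p/(1+K_p)$. In the remaining cases with $K<\infty$, we have determined only the order of growth.
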